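\documentclass[runningheads]{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[lined,boxed,ruled]{algorithm2e}
\usepackage{geometry}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\cO}{\mathcal{O}}

\title{A study on two-metric projection beyond $\cO(\epsilon^{-2})$ iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\section{Abstract}
Two-metric projection handles bound constraints by linear algebra alone, without constrained subproblems. For nonconvex objectives, Wu and Xie bounded the number of iterations needed to reach an $\epsilon$-approximate first-order point by $\cO(\epsilon^{-3})$ for Bertsekas' method and by $\cO(\epsilon^{-2})$ for a scaled variant, assuming bounded gradients. We first show that Bertsekas' method itself needs only $\cO(\epsilon^{-2})$ iterations, with no bound on the gradients. We then combine scaling with averaging. If the Hessian is Lipschitz continuous, the resulting method meets the same criterion in $\cO(\epsilon^{-3/2}+n^{1/4}\epsilon^{-5/4})$ iterations in dimension $n\le\epsilon^{-2}$. The leading term is that of cubic regularization without constraints, and its constant does not depend on $n$. For nonconvex quadratic programs, the method reaches complementarity gap $\delta$ in $\cO(\sqrt n/\delta)$ iterations, up to a logarithmic start-up cost. The guarantees also extend to $\ell_1$-norm regularization.

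\section{Introduction}

We study the iteration complexity of two-metric methods \cite{bertsekas} for
\begin{equation}\label{opt}
\min\; f(x)\quad\mbox{subject to}\quad x\ge0,
\end{equation}
where $x\in\mathbb R^n$ and, on the feasible region, $\nabla f$ is $L$-Lipschitz and $f\ge f_{\rm low}$. Put $\Delta_f\triangleq f(x_0)-f_{\rm low}$. The main theorem of Wu and Xie \cite[Theorem 2]{wuxie} states that a scaled two-metric method finds an $\epsilon$-1o point (Definition~\ref{def:1o}) in $\cO(\epsilon^{-2})$ iterations. Its constant grows with a bound $G$ on the gradients. For the unscaled method they state $\cO(\epsilon^{-3})$. Neither bound improves when the metric is built from the Hessian.

We strengthen their theorem in two ways. Theorem~\ref{thm:classic} obtains $\cO(\epsilon^{-2})$ with neither the scaling nor $G$. With only a Lipschitz gradient, this exponent is optimal even without constraints \cite{carmon}. Theorem~\ref{thm:main}, our main result, lowers the exponent when the metric is accurate. With exact $\rho$-Lipschitz Hessians, it gives
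\begin{equation}\label{headline}
\cO\Big((\Delta_f+\Gamma)\big(\sqrt\rho\,\epsilon^{-3/2}+(n\rho)^{1/4}\epsilon^{-5/4}+n^{1/4}\epsilon^{-1}\big)\Big)
\end{equation}
iterations for every $n$, where $\Gamma$ is at most $\sqrt n\,\epsilon$ times a logarithm. Each iteration uses one matrix decomposition and a scalar search.

The exponent $3/2$ is known for \eqref{opt}, at the price of a weaker criterion, a dimension factor, or a harder subproblem. The projected Newton-CG method of Xie and Wright \cite{xiewright} ensures only $\nabla_if\ge-\epsilon^{3/4}$ near the boundary, and tightening this to $-\epsilon$ turns its bound into $\epsilon^{-2}$. The interior methods of \cite{hly,oneill} use the maximum norm. Running them with tolerance $\epsilon/\sqrt n$ gives a leading term $n^{3/4}\epsilon^{-3/2}$. The bound in \cite{ds} also carries a power of the barrier parameter, here $n$, and the active-set method of \cite{birgin} takes $\cO(n\epsilon^{-3/2})$ iterations. Constrained cubic regularization \cite{cgt} has no dimension factor, but each iteration solves a nonconvex constrained subproblem. The version in \cite{hmt} uses $\cO(\epsilon^{-2})$ projections in total. See also \cite{lur} for a reduction of inequality-constrained problems to unconstrained solvers.

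For nonconvex quadratics, the closest earlier result is Ye's \cite{ye}. His potential reduction method reaches complementarity gap $\delta$ with an iteration bound that grows at least like $n/\delta$. We reduce the factor $n$ to the $\sqrt n$ familiar from convex programming. The usual nonconvex analysis of a barrier with weight $\mu$ guarantees a decrease of order at most $\mu$ per step. Our method gains order $\sqrt{\mu E}$, where the level $E$ does not shrink with $n$.

Several ingredients are borrowed. The linearized complementarity equation and its neighbourhood come from primal-dual path following \cite{kmy}. Averaged gradients with a gap function in the potential appear in \cite{grw}. Gradients are evaluated between a base point and an average in \cite{defazio}. The comparison of an averaged gradient with the gradient at the averaged point follows \cite{lilin,marumo}.

\section{First-order optimal point}
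A feasible $x$ is first-order optimal for \eqref{opt} if
\begin{equation}
\nabla f(x)\ge0,\qquad x\circ\nabla f(x)=0 .
\end{equation}
Here $\circ$ and quotients of vectors act componentwise, and superscripts denote components. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P$ for the projection onto $\{x\ge0\}$, $g_k\triangleq\nabla f(x_k)$ and $\log_+t\triangleq\max\{\log t,0\}$.

\subsection{Approximate first-order optimal points}

\begin{definition}[\cite{wuxie}]\label{def:1o}
For $x\ge0$, let $S$ be diagonal with $S[i,i]=\min\{x^i,1\}$ if $\nabla_if(x)>0$ and $S[i,i]=1$ otherwise. We call $x$ an $\epsilon$-1o point if $\|S\nabla f(x)\|\le\epsilon$.
\end{definition}

The additional condition $\nabla_if(x)\ge-\epsilon$ listed in \cite{wuxie} follows from this inequality. Our second method returns a certificate with two separate tolerances.

\begin{definition}\label{def:kkt}
Let $\ell\in\{1,2\}$. We call $(x,s)$ an $(\epsilon,\delta)_\ell$-KKT pair if
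\[
x\ge0,\qquad s\ge0,\qquad\|\nabla f(x)-s\|\le\epsilon,\qquad\|x\circ s\|_\ell\le\delta .
\]
\end{definition}

\begin{lemma}\label{lem:kkt}
If $(x,s)$ is an $(\epsilon,\delta)_\ell$-KKT pair, then $x$ is an $(\epsilon+\delta)$-1o point.
\end{lemma}
\begin{proof}
Let $g=\nabla f(x)$. If $g^i\le0$, then $|g^i|\le|g^i-s^i|$. If $g^i>0$, then $\min\{x^i,1\}g^i\le|g^i-s^i|+x^is^i$. Hence $\|Sg\|\le\|g-s\|+\|x\circ s\|\le\epsilon+\delta$. \qed
\end{proof}

\section{Two-metric projection}
We recall Bertsekas' method. Fix $\bar\epsilon>0$ and a positive definite diagonal matrix $M$, and define
\[
\omega_k\triangleq\|x_k-\mathcal P(x_k-Mg_k)\|,\quad\epsilon_k\triangleq\min\{\bar\epsilon,\omega_k\},\quad I_k^+\triangleq\{i\mid x_k^i\le\epsilon_k,\ g_k^i>0\}.
\]
Let $I_k^-$ be the complement of $I_k^+$. The matrix $D_k$ is symmetric positive definite, with $D_k[i,j]=0$ for $i\in I_k^+$ and $j\ne i$. Set $p_k\triangleq D_kg_k$ and $x_k(\alpha)\triangleq\mathcal P(x_k-\alpha p_k)$. Let $\bar g_k,\bar p_k$ be the subvectors indexed by $I_k^-$, and put
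\[
Q_k(\alpha)\triangleq\alpha\,\bar g_k^T\bar p_k+\sum_{i\in I_k^+}g_k^i\big(x_k^i-x_k^i(\alpha)\big).
\]
The setting of \cite{wuxie} is $\bar\epsilon=\epsilon$.

\begin{algorithm}[ht]
\caption{Two-metric projection}\label{alg:classic}
\KwIn{$x_0\ge0$ and line search parameters $\sigma,\beta\in(0,1)$.}
\For{$k=0,1,\ldots$}{
Take the largest $\alpha_k\in\{1,\beta,\beta^2,\ldots\}$ with $f(x_k)-f(x_k(\alpha_k))\ge\sigma Q_k(\alpha_k)$\;
Set $x_{k+1}=x_k(\alpha_k)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:classic}
Let the eigenvalues of every $D_k$ lie in $[\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min}>0$. Put
\[
m\triangleq\min\{1,\min_iM[i,i]\},\qquad\bar\alpha\triangleq\min\Big\{1,\frac{2\beta(1-\sigma)}{L\lambda_{\max}},\frac{\beta m}{\lambda_{\max}}\Big\}.
\]
Then Algorithm~\ref{alg:classic} is well defined. For every $0<\epsilon\le\min\{\bar\epsilon,1\}$, at most $\Delta_f/(\sigma\bar\alpha\lambda_{\min}\epsilon^2)$ of its iterates fail to be $\epsilon$-1o.
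\end{theorem}

\begin{proof}
We drop the index $k$ from $x,g,p,D,Q$ and $I^\pm$. Since $D$ is block diagonal,
\[
\|\bar p\|^2\le\lambda_{\max}\bar g^T\bar p,\qquad\|\bar p\|\le\lambda_{\max}\|\bar g\|.
\]

We begin with the line search estimate of \cite{bertsekas,wuxie}. Suppose $\alpha\|\bar p\|\le\epsilon_k$, and let $i\in I^-$. If $g^i>0$, then $x^i>\epsilon_k$, so the projection does not act on this coordinate. If $g^i\le0$, the projection can only increase it. In both cases $g^i(x^i(\alpha)-x^i)\le-\alpha g^ip^i$. For $i\in I^+$ we have $x^i-x^i(\alpha)=\min\{x^i,\alpha D[i,i]g^i\}\in[0,\alpha\lambda_{\max}g^i]$. Therefore
\[
g^T(x(\alpha)-x)\le-Q(\alpha),\qquad\|x(\alpha)-x\|^2\le\alpha\lambda_{\max}Q(\alpha).
\]
By the descent lemma, $\alpha$ is accepted if in addition $\alpha\le2(1-\sigma)/(L\lambda_{\max})$.

Next we show that
\begin{equation}\label{threshold}
\epsilon_k\ge\min\{\bar\epsilon,m\|\bar g\|\}.
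\end{equation}
We may assume $\epsilon_k=\omega_k$. The $i$th entry of $x-\mathcal P(x-Mg)$ is $\min\{x^i,M[i,i]g^i\}$. For $i\in I^-$ it equals $M[i,i]g^i$. This is clear if $g^i\le0$. If $g^i>0$, then $x^i>\omega_k$, so the entry cannot be $x^i$. Thus $\omega_k\ge m\|\bar g\|$, which proves \eqref{threshold}.

It follows that every $\alpha\le\min\{2(1-\sigma)/(L\lambda_{\max}),\,m/\lambda_{\max},\,\bar\epsilon/\|\bar p\|\}$ is accepted. Hence $\alpha_k\ge\min\{\bar\alpha,\beta\bar\epsilon/\|\bar p\|\}$.

If $\alpha_k<\bar\alpha$, then $\alpha_k\|\bar p\|\ge\beta\bar\epsilon$. Using $\bar\alpha\lambda_{\max}\le\beta$, we obtain
\[
Q(\alpha_k)\ge\frac{(\alpha_k\|\bar p\|)^2}{\alpha_k\lambda_{\max}}\ge\beta\bar\epsilon^2\ge\bar\alpha\lambda_{\min}\epsilon^2 .
\]
If $\alpha_k\ge\bar\alpha$, let $t=Sg$. Then $|t^i|\le|g^i|$ for all $i$, and $0\le t^i\le x^ig^i$ on $I^+$. Since $\bar\alpha\lambda_{\min}\le1$,
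\[
Q(\alpha_k)\ge\bar\alpha\lambda_{\min}\Big(\sum_{i\in I^-}(t^i)^2+\sum_{i\in I^+}\min\{t^i,(t^i)^2\}\Big)\ge\bar\alpha\lambda_{\min}\min\{\|t\|^2,1\}.
\]
So $f$ never increases, and it falls by at least $\sigma\bar\alpha\lambda_{\min}\epsilon^2$ whenever $x_k$ is not $\epsilon$-1o. The total decrease is at most $\Delta_f$. \qed
\end{proof}

\begin{remark}
The stepsize can be as small as order $\epsilon$, but only when $\bar g_k$ is large. This is why the gap between $\epsilon^{-3}$ and $\epsilon^{-2}$ disappears. In the next section, scaling is used to lower the exponent below $2$.
\end{remark}

\section{Scaled two-metric method with averaging}
We measure the quality of the second-order information as follows.

\begin{assumption}\label{ass}
There are $\eta,\rho\ge0$ and symmetric matrices $B(x)$ such that, for all $x,x'\ge0$,
\[
\|\nabla f(x')-\nabla f(x)-B(x)(x'-x)\|\le\eta\|x'-x\|+\tfrac\rho2\|x'-x\|^2 .
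\]
\end{assumption}

Any bounded choice of $B$ satisfies this with $\rho=0$ and $\eta=L+\sup_x\|B(x)\|$. If $B=\nabla^2f$ is $\rho$-Lipschitz, we may take $\eta=0$. The matrices may be singular or indefinite, and need no diagonal block.

Given $\epsilon,\delta>0$ and $\ell\in\{1,2\}$, define (with $1/0=\infty$)
\begin{equation}\label{params}
E\triangleq\min\Big\{\frac\delta2,\frac{\epsilon^2}{16\eta},\frac{\epsilon^{3/2}}{16\sqrt\rho}\Big\},\quad
\nu\triangleq\frac{\epsilon^2}{16E},\quad
\mu\triangleq\min\Big\{\frac E{400},\frac{\delta}{6n^{1/\ell}}\Big\},\quad
\bar\theta\triangleq\frac1{10}\sqrt{\frac\mu E}.
\end{equation}
Then $\eta\le\nu$, $\rho\epsilon\le\nu^2$ and $\bar\theta\le1/200$.

Besides $x_k$, the method stores a running average $y_k$, the reflected point $z_k=2x_k-y_k$, and a multiplier estimate $s_k$. Let
\[
B_k\triangleq B(x_k),\qquad w_k\triangleq x_k-y_k,\qquad W_k\triangleq\nu I+{\rm diag}(s_k/z_k).
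\]
To a weight $\theta$ and a step $d$ we associate
\begin{equation}\label{aux}
h=g_k+\tfrac12B_kd,\quad q=\theta\big(w_k+\tfrac12d\big),\quad p=2d-q,\quad
N=\Big(\frac{p^TW_kp+\nu\|q\|^2}{\mu}\Big)^{1/2}.
\end{equation}
For fixed $\theta$, the step $d$ is required to solve the linear system
\begin{equation}\label{system}
W_kp+\theta(h-s_k)=\mu/z_k-s_k .
\end{equation}
We call $(\theta,d)$ \emph{admissible} if \eqref{system} holds and
\begin{equation}\label{admissible}
0<\theta\le\bar\theta,\qquad N\le\tfrac18,\qquad\text{and either }\ \theta=\bar\theta\ \text{ or }\ N\ge\tfrac1{16}.
\end{equation}

\begin{algorithm}[ht]
\caption{Scaled two-metric method with averaging}\label{alg:main}
\KwIn{$x_0>0$ and the parameters \eqref{params}. Set $y_0=z_0=x_0$ and $s_0=\mu/x_0$.}
\For{$k=0,1,\ldots$}{
Find an admissible pair $(\theta_k,d_k)$, and define $h_k,q_k,p_k,N_k$ by \eqref{aux}\;
Set $x_{k+1}=x_k+d_k$, \ $y_{k+1}=y_k+q_k$, \ $z_{k+1}=z_k+p_k$\;
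Set $s_{k+1}=(1-\theta_k)s_k+\theta_kh_k+\nu p_k$\;
Stop if $(y_{k+1},s_{k+1})$ is an $(\epsilon,\delta)_\ell$-KKT pair\;
}
\KwOut{$(y_{k+1},s_{k+1})$}
\end{algorithm}

\begin{remark}\label{rem:cost}
Put $\hat S_k=W_k^{-1/2}$. When \eqref{system} is nonsingular, the update is $x_{k+1}=x_k-\hat S_kD_k\hat S_k\hat g_k$, where
\[
D_k=\Big(\big(2-\tfrac{\theta_k}2\big)I+\tfrac{\theta_k}2\hat S_kB_k\hat S_k\Big)^{-1},\qquad
\hat g_k=\theta_k(g_k-s_k-W_kw_k)+s_k-\mu/z_k .
\]
By Lemma~\ref{lem:center} below, $\sqrt\mu\,\hat S_k[i,i]$ is within a constant factor of $\min\{z_k^i,\sqrt{\mu/\nu}\}$. The step thus has the scaled form of \cite{wuxie}, applied to a shifted gradient. The iterates stay positive, so no projection is needed.

One eigendecomposition of $\hat S_kB_k\hat S_k$ solves \eqref{system} for all $\theta$. The weight is then found by bisection, at $\cO(n^2)$ operations per trial and with no further derivatives. As with the trust-region steps of \cite{hly,ye}, we count this scalar search as part of the iteration.
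\end{remark}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Put $e_0\triangleq\|g_0\|+\|s_0\|$ and
\[
\Gamma\triangleq\mu\sum_{i=1}^n\log_+\frac{200\mu\sqrt n}{\epsilon\,x_0^i}+\frac E8\log_+\frac{4e_0}\epsilon .
\]
Then Algorithm~\ref{alg:main} is well defined and returns an $(\epsilon,\delta)_\ell$-KKT pair. Its number of iterations is at most
\begin{equation}\label{mainbound}
2+\frac{500(\Delta_f+\Gamma)}{\sqrt{\mu E}}
=2+500(\Delta_f+\Gamma)\max\Big\{\frac{20}E,\sqrt{\frac{6n^{1/\ell}}{\delta E}}\Big\}.
\end{equation}
\end{theorem}

The proof rests on three lemmas. Within one iteration we omit the index $k$, write $+$ for $k+1$, and let $\Delta$ denote the change in a quantity. Define
\[
c_k\triangleq z_k\circ s_k/\mu-\mathbf 1,\qquad u_k\triangleq p_k/z_k,\qquad\tilde z_k\triangleq\tfrac12(z_k+z_{k+1}).
\]

\begin{lemma}\label{lem:center}
At every iteration, $x_k,y_k,z_k,s_k>0$, $\|c_k\|_1\le1/50$, and an admissible pair exists. Moreover,
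\begin{equation}\label{small}
\|u_k\|\le\frac17,\qquad|c_k^Tu_k|\le\frac{N_k}{49},\qquad\nu\|d_k\|^2\le\frac\mu{128}.
\end{equation}
\end{lemma}

\begin{proof}
Positivity and the bound on $c$ hold at $k=0$. Assume that they hold at $k$.

The matrix of \eqref{system} is $(2-\theta/2)W+(\theta/2)B$. It is nonsingular at $\theta=0$, hence for all but finitely many $\theta$. So $d$ and $N^2$ are rational functions of $\theta$, and $N$ extends to a continuous map $[0,\bar\theta]\to[0,\infty]$. At $\theta=0$ we have $q=0$ and $p^TWp=-\mu\,p^T(c/z)$. The Cauchy--Schwarz inequality and $W\succeq{\rm diag}(s/z)$ give
\[
N(0)^2\le\sum_i\frac{(c^i)^2}{1+c^i}<\frac1{16^2}.
\]
If $N$ exceeds $1/16$ somewhere, then $1/16<N<1/8$ on a nonempty open interval, and any nonsingular $\theta$ in it is admissible. Otherwise the rational function $d=(p+q)/2$ is bounded. Its limit at $\bar\theta$ then solves \eqref{system} with $N\le1/16$, and is admissible.

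Now take any admissible pair. We have $\sum_i(1+c^i)(u^i)^2\le N^2$, so $\|u\|\le\sqrt{50/49}\,N$. Also $\nu\|d\|^2\le\nu(\|p\|^2+\|q\|^2)/2\le\mu N^2/2$. This proves \eqref{small}.

By the update of $s$, equation \eqref{system} is equivalent to
\begin{equation}\label{newton}
s\circ p+z\circ\Delta s=\mu\mathbf1-z\circ s .
\end{equation}
Therefore
\begin{equation}\label{cplus}
c_+=p\circ\Delta s/\mu=-c\circ u-(\mathbf1+c)\circ u\circ u,
\end{equation}
and $\|c_+\|_1\le\frac1{350}+\frac1{64}<\frac1{50}$. Since $\|u\|<1$, we get $z_+>0$ and then $s_+>0$.

Finally, substitute $w=(z-y)/2$ and $d=(p+q)/2$ in the definition of $q$. This gives
\begin{equation}\label{tau}
q=\tau(\tilde z-y_+),\qquad\tau\triangleq\frac{2\theta}{4-3\theta}\in[\theta/2,\theta].
\end{equation}
Hence $y_+=(y+\tau\tilde z)/(1+\tau)>0$ and $x_+=(y_++z_+)/2>0$. \qed
\end{proof}

Combining \eqref{small} with \eqref{params}, we record that
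\begin{equation}\label{dsmall}
\|d_k\|\le\frac{\sqrt{\mu E/8}}{\epsilon},\qquad\nu\|d_k\|\le\frac\epsilon{900},\qquad\rho\|d_k\|\le\nu .
\end{equation}
Next, define the potential
\[
V_k\triangleq f(x_k)-\frac12s_k^Tw_k+\frac\nu2\|w_k\|^2-\frac\mu4\sum_i\log z_k^i-\frac{3\mu}4\sum_i\log y_k^i,
\]
together with
\[
R_k\triangleq y_{k+1}/\tilde z_k,\qquad\phi_k^i\triangleq R_k^i+1/R_k^i-2\ge0,\qquad\Phi_k\triangleq\sum_i\phi_k^i .
\]

\begin{lemma}\label{lem:descent}
At every iteration,
\begin{align}
V_k&\ge f(x_k)-\mu\sum_i\log x_k^i-10^{-4}\mu,\label{Vlow}\\
V_{k+1}-V_k&\le-\frac\mu{\theta_k}\Big(\frac38N_k^2-\frac1{4802}\Big)-\frac{\theta_k\mu}3\Phi_k+\frac\mu{20}.\label{Vdec}
\end{align}
\end{lemma}

\begin{proof}
We use $t-t^2\le\log(1+t)$ for $t\ge-1/2$, and $\log(1+t)\le t$ for $t>-1$. With $a=y/z$,
\[
V=f(x)+\frac\nu2\|w\|^2+\frac\mu4\sum_i\big[(1+c^i)(a^i-1)-\log a^i\big]-\frac\mu2\sum_i\log(y^iz^i).
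\]
Each bracket is at least $\log(1+c^i)-c^i\ge-(c^i)^2$, and $y^iz^i\le(x^i)^2$. This gives \eqref{Vlow}.

For \eqref{Vdec}, note that $h^Td=g^Td+\frac12d^TBd$. Assumption~\ref{ass}, \eqref{small} and \eqref{dsmall} yield
\begin{equation}\label{taylor}
f(x_+)-f(x)-h^Td\le\frac\eta2\|d\|^2+\frac\rho6\|d\|^3\le\nu\|d\|^2\le\frac\mu{100}.
\end{equation}

We now compute $h^Td$ exactly. We have $\Delta w=(p-q)/2$ and
\[
q/\theta=w_++\tfrac14(3q-p)=\tfrac12(w+w_+)+\tfrac12q .
\]
The two expressions for $q/\theta$ give, respectively,
\begin{align*}
q^T\Delta s/\theta&=\Delta(s^Tw)-\tfrac12s^T(p-q)+\tfrac14(3q-p)^T\Delta s,\\
p^Tq/\theta&=\Delta(\|w\|^2)+\tfrac12(p-q)^Tq+\|q\|^2/\theta .
\end{align*}
Expand $h^Td$ using $h=s+(\Delta s-\nu p)/\theta$ and $d=(p+q)/2$, and insert these identities. With $\tilde s=(s+s_+)/2$, the result is
\begin{equation}\label{identity}
\begin{aligned}
h^Td={}&\frac12\Delta\big(s^Tw-\nu\|w\|^2\big)+\frac{p^T\Delta s-\nu\|p\|^2-\nu\|q\|^2}{2\theta}\\
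&+\frac14s^Tp+\frac34\tilde s^Tq-\frac18p^T\Delta s+\frac\nu4(q-p)^Tq .
\end{aligned}
\end{equation}
The first term cancels in $\Delta V$. We bound the others in turn.

\begin{enumerate}
\item By \eqref{cplus}, the second term equals $-\mu(N^2+c^Tu)/(2\theta)$. Since $|c^Tu|\le N/49\le N^2/4+1/2401$, it is at most
\[
-\frac\mu\theta\Big(\frac38N^2-\frac1{4802}\Big).
\]

\item Since $s^Tp=\mu\sum_i(1+c^i)u^i$,
\[
\frac14s^Tp\le\frac\mu4\Big(\Delta\sum_i\log z^i+\|u\|^2+|c^Tu|\Big)\le\frac\mu4\Delta\sum_i\log z^i+\frac\mu{100}.
\]

\item By \eqref{newton} and \eqref{cplus}, $\tilde z\circ\tilde s=\mu(\mathbf1+\tilde c)$ with $\tilde c=c/2+c_+/4$, so $\|\tilde c\|_1\le1/50$. By \eqref{tau},
\[
\tilde s^Tq=\tau\mu\sum_i(1+\tilde c^i)(1-R^i),\qquad
\Delta\log y^i\ge\frac{q^i}{y_+^i}=\tau\Big(\frac1{R^i}-1\Big).
\]
Now $1-R^i=(1/R^i-1)-\phi^i$ and $|1-R^i|\le1+\phi^i$. Hence
\[
\frac34\tilde s^Tq\le\frac{3\mu}4\Big(\Delta\sum_i\log y^i-\tau\Phi+\frac{\tau(1+\Phi)}{50}\Big)
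\le\frac{3\mu}4\Delta\sum_i\log y^i-\frac{\theta\mu}3\Phi+\frac\mu{100}.
\]

\item The last two terms are each at most $\mu/100$. Indeed, $|p^T\Delta s|\le\mu\|c_+\|_1\le\mu/50$, and $\nu(q-p)^Tq\le\frac32\mu N^2\le\frac3{128}\mu$.
\end{enumerate}
Adding these estimates to \eqref{taylor} proves \eqref{Vdec}. \qed
\end{proof}

The stopping test is controlled by $\Phi_k$ and two scalar sequences:
\[
A_0=0,\quad A_{k+1}=(1-\theta_k)A_k+\mu N_k^2/\theta_k,\qquad\pi_0=1,\quad\pi_{k+1}=(1-\theta_k)\pi_k .
\]

\begin{lemma}\label{lem:stop}
If $A_{k+1}+\mu\Phi_k\le E$ and $\pi_{k+1}e_0\le\epsilon/4$, then $(y_{k+1},s_{k+1})$ is an $(\epsilon,\delta)_\ell$-KKT pair.
\end{lemma}

\begin{proof}
Since $|u^i|\le1/7$, we have $\tilde z^i/z_+^i\le13/12$. Also $R^i\le2+\phi^i$. Thus
\[
y_+^is_+^i=\mu(1+c_+^i)R^i\,\tilde z^i/z_+^i\le1.2\,\mu(2+\phi^i),
\]
and $\|y_+\circ s_+\|_\ell\le2.4\,\mu n^{1/\ell}+1.2\,E\le\delta$.

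It remains to bound the gradient residual. Let $m_j=x_j+d_j/2>0$, so that $y_{j+1}=(1-\theta_j)y_j+\theta_jm_j$. Then $y_j$ is the mean of a random point $\xi_j$ defined as follows. We set $\xi_0=x_0$, and let $\xi_{j+1}$ equal $m_j$ with probability $\theta_j$ and $\xi_j$ otherwise, independently of the past. Put $v_j=\mathbb E\|\xi_j-y_j\|^2$, and define $r_0=0$ and $r_{j+1}=(1-\theta_j)r_j+p_j$. Then
\[
v_{j+1}\le\mathbb E\|\xi_{j+1}-y_j\|^2=(1-\theta_j)v_j+\frac{\|q_j\|^2}{\theta_j},\qquad
\|r_{j+1}\|^2\le(1-\theta_j)\|r_j\|^2+\frac{\|p_j\|^2}{\theta_j},
\]
the latter by convexity. By induction, $\nu(v_j+\|r_j\|^2)\le A_j$ for all $j$.

Let $b_j=\theta_j\pi_{k+1}/\pi_{j+1}$ be the weight of $m_j$ in $\xi_{k+1}$. The weight of $x_0$ is $\pi_{k+1}$. Unrolling the update of $s$ gives
\begin{align*}
s_{k+1}-\nabla f(y_{k+1})={}&\pi_{k+1}(s_0-g_0)+\nu r_{k+1}+\big(\mathbb E\nabla f(\xi_{k+1})-\nabla f(y_{k+1})\big)\\
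&+\sum_{j\le k}b_j\big(h_j-\nabla f(m_j)\big).
\end{align*}
The first term has norm at most $\epsilon/4$, and the second at most $\sqrt{\nu E}=\epsilon/4$. For the third, apply Assumption~\ref{ass} at $y_{k+1}$. The linear part has mean zero, so its norm is at most
\[
\eta\sqrt{v_{k+1}}+\frac\rho2v_{k+1}\le\sqrt{\nu E}+\frac{\rho E}{2\nu}\le\frac\epsilon4+\frac\epsilon{32}.
\]
For the fourth, Assumption~\ref{ass} at $x_j$ and \eqref{dsmall} give $\|h_j-\nabla f(m_j)\|\le\nu\|d_j\|\le\epsilon/900$. The four bounds sum to less than $\epsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemma~\ref{lem:center} shows that the algorithm is well defined. Let
\[
T_k\triangleq\frac E8\log_+\frac{4\pi_ke_0}\epsilon,\qquad\Psi_k\triangleq V_k+\frac{A_k}8+T_k .
\]
The sequence $T_k$ is nonincreasing. We have $\Delta A=-\theta A+\mu N^2/\theta$ and $\theta A_+\le\theta A+\mu/64$. Hence \eqref{Vdec} implies
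\begin{equation}\label{Psi}
\Delta\Psi\le-\frac\mu\theta\Big(\frac{N^2}4-\frac1{4802}\Big)-\frac\theta8(A_++\mu\Phi)+\Delta T+\frac\mu{16}.
\end{equation}
Write $\chi=\sqrt{\mu E}$. By \eqref{params}, $\mu/\bar\theta=10\chi$, $\bar\theta E=\chi/10$ and $\mu/16\le\chi/320$. Consider an iteration at which the algorithm does not stop.

If $N\ge1/16$, then $\theta\le\bar\theta$ and \eqref{Psi} give
\[
\Delta\Psi\le-10\chi\Big(\frac1{1024}-\frac1{4802}\Big)+\frac\chi{320}\le-\frac\chi{250}.
\]
Otherwise $\theta=\bar\theta$. By Lemma~\ref{lem:stop}, either $A_++\mu\Phi>E$ or $\pi_+e_0>\epsilon/4$. In the latter case $\Delta T=\frac E8\log(1-\bar\theta)\le-\bar\theta E/8$. In both cases,
\[
\Delta\Psi\le\frac{10\chi}{4802}-\frac\chi{80}+\frac\chi{320}\le-\frac\chi{250}.
\]

Suppose that none of the first $K$ iterations stops. Since $V_0=f(x_0)-\mu\sum_i\log x_0^i$, summation and \eqref{Vlow} give
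\[
\frac{K\chi}{250}\le\Psi_0-\Psi_K\le\Delta_f+T_0+10^{-4}\mu+\mu\sum_i\log\frac{x_K^i}{x_0^i}.
\]
Put $U=200\mu\sqrt n/\epsilon$. The function $t\mapsto\log\max\{t,U\}$ is $1/U$-Lipschitz and dominates $\log t$. So, by \eqref{dsmall},
\[
\mu\sum_i\log\frac{x_K^i}{x_0^i}\le\mu\sum_i\log_+\frac U{x_0^i}+\frac{\mu\sqrt n}U\sum_{k<K}\|d_k\|
\le\mu\sum_i\log_+\frac U{x_0^i}+\frac{K\chi}{500}.
\]
Thus $K\chi/500\le\Delta_f+\Gamma+10^{-4}\mu$. Since $\mu\le\chi$, we get $K\le1+500(\Delta_f+\Gamma)/\chi$. Counting the final iteration gives \eqref{mainbound}. \qed
\end{proof}

\begin{corollary}\label{cor}
Let $B=\nabla^2f$, and write $x_{\min}=\min_ix_0^i$.
\begin{enumerate}
\item If $\nabla^2f$ is $\rho$-Lipschitz, then Algorithm~\ref{alg:main}, with $\ell=2$ and both tolerances equal to $\epsilon/2$, returns an $\epsilon$-1o point. Apart from two iterations, its iteration count is bounded by \eqref{headline}, with
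\[
\Gamma=\cO\big(\sqrt n\,\epsilon\log(2+1/x_{\min})+\epsilon\log(2+\|g_0\|/\epsilon)\big).
\]
\item If $f$ is quadratic, then Algorithm~\ref{alg:main} with $\ell=1$ returns $y,s>0$ such that $y^Ts\le\delta$ and $\|\nabla f(y)-s\|\le\epsilon$. The number of iterations is
\[
\cO\Big(\sqrt n\,\Big(\frac{\Delta_f}\delta+\log\Big(2+\frac{\|g_0\|+\delta/x_{\min}}\epsilon\Big)\Big)\Big).
\]
\end{enumerate}
All implied constants are absolute.
\end{corollary}

\begin{proof}
In the first case, $1/E=\cO(\sqrt\rho\,\epsilon^{-3/2}+\epsilon^{-1})$ and $\mu\sqrt n\le\epsilon/12$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:kkt}. In the second case $\eta=\rho=0$, so $E=\delta/2$ and $\delta/(800n)\le\mu\le\delta/(6n)$. Substitute these values in \eqref{mainbound} and in $\Gamma$. \qed
\end{proof}

For fixed $\Delta_f,\rho,x_{\min}$ and $\|g_0\|$, the first bound is $\cO(\epsilon^{-3/2}+n^{1/4}\epsilon^{-5/4})$ uniformly over $n\le\epsilon^{-2}$. It is $\cO(\epsilon^{-3/2})$ uniformly over $n\le1/\epsilon$. It involves neither $L$, nor $G$, nor eigenvalue bounds on the metric. A starting point on the boundary can be moved slightly inside, since $x_{\min}$ enters only through a logarithm.

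\begin{remark}
The constants $\eta$ and $\rho$ need not be known. The proof uses them only for the inequality $f(x_+)-f(x)-h^Td\le\mu/100$ and for the implication in Lemma~\ref{lem:stop}. Both can be checked during the run. Start with $E=\delta/2$. Whenever a check fails, halve $E$, recompute $\nu,\mu,\bar\theta$, and restart from $x_0$. Each run obeys \eqref{mainbound} for its own parameters, and no check fails once $E$ is at most its value in \eqref{params}. At each restart, $1/\sqrt{\mu E}$ grows by a factor in $[\sqrt2,2]$ and $\Gamma$ does not increase. The total count is therefore $\cO((\Delta_f+\Gamma)/\sqrt{\mu E}+\log(\delta/E))$, with $\Gamma$ taken from the first run.
\end{remark}

\begin{remark}
Linear equalities $Cx=Cx_0$, as in \cite{ye}, can be added. Require $Cd=0$, and replace $h$ by $h-C^T\lambda$, where $\lambda$ is a further unknown in \eqref{system}. Then $w,p,q$ lie in the null space of $C$, and Lemma~\ref{lem:center} applies to the system restricted to that space. Since $h^Td$ is unchanged, so is Lemma~\ref{lem:descent}. Lemma~\ref{lem:stop} and the bound \eqref{mainbound} then hold for the residual $\nabla f(y)-C^T\sum_jb_j\lambda_j-s$.
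\end{remark}

\section{Extend the method to $\ell_1$-norm regularization}
Let $\gamma>0$, and consider
\begin{equation}\label{l1}
\min\;\psi(x)\triangleq f(x)+\gamma\|x\|_1,
\end{equation}
where $f\ge f_{\rm low}$ and Assumption~\ref{ass} now hold on all of $\mathbb R^n$. We seek $x$ and $\zeta$ with
\begin{equation}\label{l1kkt}
\|\zeta\|_\infty\le\gamma,\qquad\|\nabla f(x)+\zeta\|\le\epsilon,\qquad\big\|\gamma|x|-\zeta\circ x\big\|_\ell\le\delta .
\end{equation}
For $\epsilon=\delta=0$, this says that $-\nabla f(x)\in\gamma\,\partial\|x\|_1$.

Wu and Xie prove descent \cite{wuxie}, and later global and local convergence \cite{wuxie2}, for adaptive two-metric methods on \eqref{l1}. Zhu \cite{zhu} obtains $\cO(\epsilon^{-3/2})$ Newton-CG iterations, but allows a gradient error of $\epsilon^{3/4}$ in each small coordinate. We use the standard splitting
\[
F(a,b)\triangleq f(a-b)+\gamma\mathbf1^T(a+b),\qquad a,b\ge0 .
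\]
The Hessian of $F$ is singular, which is an obstacle for the classical method \cite{wuxie2}. Theorem~\ref{thm:main} allows this.

\begin{theorem}
Apply Algorithm~\ref{alg:main} to $F$ from a positive starting point, with $(n,\eta,\rho)$ replaced by $(2n,2\eta,2\sqrt2\rho)$. It stops within the bound \eqref{mainbound} for $F$, and its output yields a pair $(x,\zeta)$ satisfying \eqref{l1kkt}.
\end{theorem}

\begin{proof}
We have $F\ge f_{\rm low}$ on the orthant. Let $J=[I,-I]$, so that $\|J\|=\sqrt2$. The matrices $J^TB(a-b)J$ satisfy Assumption~\ref{ass} for $F$ with the stated constants. So Theorem~\ref{thm:main} applies.

Let $(a,b)$ and $(s,s')$ be the output. Put $x=a-b$ and $g=\nabla f(x)$. The residuals $e=g+\gamma\mathbf1-s$ and $e'=-g+\gamma\mathbf1-s'$ satisfy $\|(e,e')\|\le\epsilon$.

If $x^i\ge0$, set $\zeta^i=\max\{\gamma-s^i,-\gamma\}$. Then $0\le\gamma|x^i|-\zeta^ix^i\le s^ia^i$. Also $g^i+\zeta^i=\max\{e^i,-e'^i-s'^i\}$, so
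\[
|g^i+\zeta^i|\le\max\{|e^i|,|e'^i|\}.
\]
If $x^i<0$, set $\zeta^i=\min\{s'^i-\gamma,\gamma\}$. By symmetry the same bounds hold, with $s'^ib^i$ in place of $s^ia^i$. Taking norms gives \eqref{l1kkt}. \qed
\end{proof}

\section{Conclusion}
We showed that Bertsekas' method finds an $\epsilon$-1o point in $\cO(\epsilon^{-2})$ iterations without scaling or a gradient bound. With a Lipschitz Hessian, scaling and averaging reduce the count to \eqref{headline}. Its leading term $\Delta_f\sqrt\rho\,\epsilon^{-3/2}$ agrees with that of cubic regularization for unconstrained problems \cite{np}. The same method has $\sqrt n$ dependence for the complementarity gap of nonconvex quadratic programs, and it covers $\ell_1$-norm regularization.

We do not know whether the term $n^{1/4}\epsilon^{-5/4}$ can be reduced at the same cost per iteration. The numerical constants were chosen to keep the proofs short, and the practical performance of Algorithm~\ref{alg:main} remains to be tested.

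\end{document}
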